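# The Number of Evaluations of an Estimating Function Needed for Sure Screening

Claude

*Autonomous unpublished manuscript*

**Abstract:** GEE-based screening of time course data evaluates an estimating function once, at the origin, and so overlooks covariates whose marginal signal cancels. We ask how many evaluations are needed when no marginal signal is assumed. Suppose that at most $s\ge4$ coefficients are nonzero, that they stand above the noise, and that the estimating function is strongly monotone and Lipschitz on sparse vectors, with known constants of ratio $\kappa$. For deterministic procedures and $p\ge\kappa$ covariates, the worst-case answer is $\min\{\kappa^{1/2},(s\kappa)^{1/3}\}$ when the function is a gradient and $\min\{\kappa,(s\kappa)^{1/2}\}$ in general. Both rates hold up to factors that are logarithmic in $\kappa$ and in the smallest effect, and free of $p$. Above these numbers the active set can be recovered exactly. Below them, a procedure that discards a tenth of the covariates can lose a quarter of the active ones. In the gradient case this happens already in noiseless linear models with standardized covariates, under any prescribed working correlation. A nonlinear construction extends the gradient rate to randomized procedures, although $s+2$ randomized evaluations suffice for noiseless linear models of full rank.

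**Key words:** Generalized estimating equations; Iterative screening; Oracle complexity; Sparse root; Sure screening property; Time course data.

## 1 Introduction

Time course genomic studies record thousands of transcripts on a few dozen subjects, and the list has to be shortened before a model can be fitted. In the renal cancer trial analyzed by Xu, Zhu and Li (2014), there were 12625 transcripts and 33 patients. Their procedure, GEES, thresholds a generalized estimating equation (GEE; Liang and Zeger, 1986) evaluated at the origin. Its main attraction is that one evaluation is enough. Like sure independence screening (Fan and Lv, 2008), however, it needs every active covariate to have a marginal signal. Xu et al. (2014) showed by example that it fails otherwise, proposed an iterative version, and left its theory open. This raises a more basic question: without a marginal signal, how many evaluations must any procedure make?

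Guarantees are available for particular iterations, including forward regression (Wang, 2009) and iterative screening in linear models (Zhang et al., 2018). Zhao and Li (2012) connected iterative screening for estimating equations with boosting. For sparse likelihood problems with restricted condition number $\kappa$, gradient methods halve the error in order $\kappa$ evaluations (Agarwal et al., 2012; Jain et al., 2014), and accelerated methods in roughly $\kappa^{1/2}$ (Lin and Xiao, 2015). A GEE need not be a gradient, and for general strongly monotone equations the classical count is $\kappa$ (Nesterov and Scrimali, 2011).

A separate literature studies the limits of such methods. Nemirovski (1992) treated linear equations, and Guzmán and Nemirovski (2015) treated smooth convex functions on $\ell_p$ balls. Recently, the stability of the Steiner point (Bubeck et al., 2020) has been used to speed up optimization over the $\ell_1$ ball (Martínez-Rubio and Guzmán, 2026). For smooth convex functions on that ball, the optimal error after $T$ evaluations is now known to be $T^{-3}$ up to logarithms (Martínez-Rubio et al., 2026; Loginov et al., 2026). The hard instances that we know of in this literature have solutions with at least of order $T$ nonzero coordinates. They do not rule out finding $s$ active covariates with about $s$ evaluations, however ill conditioned the problem. They also bound an optimization error, whereas screening asks only for a list, possibly a very long one.

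We show that, for deterministic procedures and under the conditions of Sections 3 and 4, the number of evaluations needed is
$$
T_{\rm grad}(s,\kappa)=\min\{\kappa^{1/2},(s\kappa)^{1/3}\}
\quad\text{or}\quad
T_{\rm gen}(s,\kappa)=\min\{\kappa,(s\kappa)^{1/2}\},
\tag{1.1}
$$
up to logarithmic factors. The first rate applies to gradients and the second to general monotone estimating functions. Sparsity therefore lowers the classical exponents of $\kappa$, from $1/2$ to $1/3$ and from $1$ to $1/2$. It lowers them no further, even with four active covariates and a list holding 90% of all covariates.

The lower bounds are the main contribution. They come from linear equations, built in response to the procedure, whose roots are exactly sparse with equal nonzero entries. A second, nonlinear construction covers randomized procedures in the gradient case. The upper bounds adapt the Steiner point method just cited. For a globally well-conditioned gradient without noise, the exponent $1/3$ is what one obtains by restarting the $T^{-3}$ methods. Our version allows sampling noise and equations that are not gradients, imposes conditions only on sparse vectors, and has no factor $\log p$, which in ultrahigh dimensions can be a power of the sample size.

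Section 2 describes the evaluation model and the procedure. Section 3 gives its screening properties, and Section 4 gives the lower bounds. Section 5 is a short discussion. Proofs are in the Appendix.

## 2 Screening by repeated evaluation

### 2.1 Estimating functions

Subject $i=1,\dots,n$ has a response vector $Y_i\in\mathbb R^m$ and an $m\times p$ covariate matrix $X_i$. Assume $E(Y_i\mid X_i)=a(X_i\beta_0)$, where the inverse link $a$ acts coordinatewise. Given a working correlation matrix $\widehat R$, let
$$
G(\beta)=n^{-1}\sum_{i=1}^nX_i^\tau\widehat R^{-1}\{Y_i-a(X_i\beta)\}.
\tag{2.1}
$$
This is the canonical-link GEE with its variance weights held at $\beta=0$, and $G(0)$ is the GEES statistic. For the identity link, or under working independence, it is the usual GEE and is a gradient. In other cases it need not be a gradient. Our theorems concern a general map $G:\mathbb R^p\to\mathbb R^p$, of which (2.1) is the motivating example.

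A *procedure with $T$ evaluations* chooses at most $T$ points of $\mathbb R^p$ in turn, sees the exact value of $G$ at each, and returns a set $\widehat{\mathcal M}$. The points may be dense and may depend on earlier values. Other computation is unrestricted. The goal is to retain $\mathcal M_0=\{j:\beta_{0j}\ne0\}$.

REMARK 1. *This class contains GEES, boosting of estimating equations, and hard thresholding and proximal gradient iterations with preset step sizes. For the identity link under working independence it also contains the iterative procedure of Xu et al. (2014), because $G(0)-G(e_j)$ is the $j$th column of the Gram matrix. When several centers hold the data and share only values of (2.1), each evaluation is a round of communication.*

### 2.2 An iterative procedure

Let $v^{[q]}$ keep the $q$ largest entries of $v$ in absolute value and set the others to zero. Write $\|v\|_{(q)}=\|v^{[q]}\|_2$, which is a norm, and ${\rm dir}(v)=v^{[q]}/\|v\|_{(q)}$, with ${\rm dir}(0)=0$. The procedure uses the constants $s,\varepsilon,\mu,L$ of Section 3, and $\kappa=L/\mu$.

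It works in stages. A stage starts from an $s$-sparse estimate $\bar\beta$ and an error bound $r$. Put $g(x)=G(\bar\beta+x)$ and
$$
\rho=\sqrt{2s}\,r,\qquad \Delta_0=\mu r^2/32,\qquad
\mathcal K=\{z:\|z\|_1\le\rho,\ \|z\|_2\le r\}.
$$

*Centering rule with margin $\delta\in(0,r]$.* Let $q=\lceil36\rho^2/\delta^2\rceil$ and $\mathcal K_1=\mathcal K$. In round $t$ the rule takes a center $x_t\in\mathcal K_t$, specified in Lemma 6.2, and proposes $z_t=x_t^{[q]}$. When handed a nonzero vector $g_t$, it sets
$$
\mathcal K_{t+1}=\{z\in\mathcal K_t:\langle{\rm dir}(g_t),z-x_t\rangle\ge\delta/2\}.
$$
It halts when this set is empty. Each of the following routines starts a fresh copy of the rule.

*General routine.* Take $\Delta=\Delta_0$ and $\delta^2=\Delta/(2L)$. For each proposal $z$, compute $w=z+\delta\,{\rm dir}(g(z))$, record $w$, and hand $g(w)$ to the rule.

*Gradient routine at level $\Delta$, started from $y$.* Take $\alpha=1/T_{\rm grad}(s,Lr^2/\Delta)$ and $\delta^2=\Delta/(L\alpha)$. With $z$ the current proposal, let $w=(y+\alpha z)/(1+\alpha)$. If
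$$
\langle g(w),z-w\rangle\le\Delta-\delta\|g(w)\|_{(q)},
\tag{2.2}
$$
record $w$ and hand $g(w)$ to the rule. Otherwise make a *descent step*, replacing $y$ by $w+\alpha\delta\,{\rm dir}(g(w))$. Repeat.

Either routine returns $w$ at once if $g(w)=0$. Otherwise it runs until the rule halts and returns the average $\bar w=\sum_i\pi_iw_i$ of its recorded points, where the probability vector $\pi$ minimizes
$$
\max_{z\in\mathcal K}\sum_i\pi_i\langle g(w_i),z-w_i\rangle.
\tag{2.3}
$$
The complete procedure is as follows.

**Step 1.** Set $\bar\beta=0$ and $r=1$.

**Step 2.** Obtain $\bar w$ from the general routine. If $G$ is known to be a gradient, run instead the gradient routine at the levels $2^l\Delta_0$, for $l=\lfloor\log_2(32\kappa)\rfloor,\dots,1,0$. Start the first run from $0$ and each later run from the preceding output, and let $\bar w$ be the last output.

**Step 3.** Replace $\bar\beta$ by $(\bar\beta+\bar w)^{[s]}$ and $r$ by $r/2$. If $r\ge\varepsilon/2$, return to Step 2. Otherwise output $\widehat{\mathcal M}=\{j:|\bar\beta_j|>\varepsilon/2\}$.

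REMARK 2. *The first evaluation is $G(0)$, and taking ${\rm dir}$ of it is a GEES step. The general routine uses an extragradient cut as in Solodov and Svaiter (1999). The gradient routine is a form of the accelerated level method (Lan, 2015) that needs no function values. The weights in (2.3) are an accuracy certificate in the sense of Nemirovski et al. (2010).*

## 3 Sure screening properties

Let $0<\varepsilon\le1$, $0<\mu\le L$ and $N=\lceil C_0s\kappa\log(2\kappa)\rceil$, where $C_0$ is a sufficiently large absolute constant. We use the following conditions.

(C1). $\|\beta_0\|_2\le1$, $|\mathcal M_0|\le s$, and $|\beta_{0j}|\ge\varepsilon$ for $j\in\mathcal M_0$.

(C2). $\|G(\beta_0)\|_\infty\le\mu\varepsilon/(1500\sqrt s)$.

(C3). Whenever $|J|\le N$, and $\beta,\beta'$ are supported on $J$ and lie within Euclidean distance 4 of $\beta_0$,
$$
\langle G(\beta')-G(\beta),\beta-\beta'\rangle\ge\mu\|\beta-\beta'\|_2^2,
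\qquad
\|\{G(\beta)-G(\beta')\}_J\|_2\le L\|\beta-\beta'\|_2.
$$

(C4). $G=-\nabla f$ for a differentiable function $f$.

The norm bound in (C1) fixes the scale. Condition (C2) compares the smallest effect with the noise, and (C3) is a sparse eigenvalue condition. None of them requires $G_j(0)\ne0$ for an active covariate $j$.

**Theorem 1.** *Under (C1)–(C3), the procedure with the general routine returns $\widehat{\mathcal M}=\mathcal M_0$ after at most*
$$
C\,T_{\rm gen}(s,\kappa)\log(2\kappa)\log(4/\varepsilon)
$$
*evaluations, where $C$ is an absolute constant. Under (C1)–(C4), the procedure with the gradient routine does so with $T_{\rm grad}$ in place of $T_{\rm gen}$.*

**Corollary 1.** *Let $G$ be given by (2.1), with independent subjects, fixed $m$, uniformly bounded covariates and uniformly bounded error variances. Let $\widehat R$ depend on the data in any way, with $\|\widehat R^{-1}\|$ bounded. Suppose that (C1) holds, that (C3) holds with probability tending to one, and that $s\log(2p)=o(n\mu^2\varepsilon^2)$. Then the first conclusion of Theorem 1 holds with probability tending to one. For the identity link or $\widehat R=I$, so does the second.*

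The working correlation may thus be misspecified, and it need not converge.

REMARK 3. *Here is a sufficient condition for (C3). Let the $N$-sparse eigenvalues of $n^{-1}\sum_iX_i^\tau\widehat R^{-1}X_i$ lie in $[\phi_-,\phi_+]$, and let $\chi$ be the condition number of $\widehat R$. Suppose that $|\dot a-a_1|\le a_2$ on the linear predictors concerned, with $a_2\sqrt\chi<a_1$. By the mean value theorem, $a(X_i\beta)-a(X_i\beta')=D_iX_i(\beta-\beta')$ with $D_i$ diagonal and $\|\widehat R^{-1/2}D_i\widehat R^{1/2}-a_1I\|\le a_2\sqrt\chi$. Hence (C3) holds with $\mu=\phi_-(a_1-a_2\sqrt\chi)$ and $L=\phi_+(a_1+a_2\sqrt\chi)$. For the identity link, $a_2=0$.*

## 4 Limits of screening with fewer evaluations

The next theorem is the main result. In this section $c>0$ is a sufficiently small absolute constant.

**Theorem 2.** *Let $s\ge4$ and $p\ge\kappa\ge1$. Consider a deterministic procedure with $T\ge1$ evaluations that retains at most $0.9p$ covariates.*

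*(i) If $T\le c\,T_{\rm grad}(s,\kappa)/\log(2\kappa)$, there is an estimating function*
$$
G(\beta)=H(\beta_0-\beta)
$$
*on which the procedure discards at least a quarter of $\mathcal M_0$. Here $H$ is symmetric, with unit diagonal and eigenvalues in $[2/\kappa,2]$, and $\beta_0$ is a unit vector with at most $s$ nonzero entries, all equal.*

*(ii) If $T\le c\,T_{\rm gen}(s,\kappa)/\log(2\kappa)$, the same holds for a possibly nonsymmetric $H$ with unit diagonal, $\|H\|\le2$, and $v^\tau Hv\ge(2/\kappa)\|v\|_2^2$ for all $v$.*

These instances satisfy (C1)–(C3) for every $\varepsilon\le s^{-1/2}$, and those in (i) satisfy (C4). Multiplying $G$ by a constant gives any $\mu$ and $L$ with ratio $\kappa$. Theorems 1 and 2 therefore match up to a factor of order $\log^2(2\kappa)\log(4/\varepsilon)$. Within that factor, safely removing a tenth of the covariates costs as many evaluations as finding the true model.

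REMARK 4. *The instances in (i) are linear time course models. Write $H=\sum_{l=1}^{n_0}h_lh_l^\tau$. For each $l$, each visit $k$ and each sign, include a subject with $X_i=\pm\sqrt{mn_0}\,e_kh_l^\tau$ and $Y_i=X_i\beta_0$. Every covariate then has mean zero and variance one at every visit. For any working correlation $R$, (2.1) equals ${\rm tr}(R^{-1})H(\beta_0-\beta)$, so choosing a new $R$ at each evaluation does not help. If only (C3) and variances in $[1/2,3/2]$ are required, $n=O(mN\log p)$ subjects are enough; see the end of the proof of Theorem 2.*

REMARK 5. *Randomization defeats the noiseless symmetric instances of Theorem 2. Evaluate $G$ at $0$ and at independent standard normal vectors $v_1,\dots,v_{s+1}$. By symmetry,*
$$
\langle G(0)-G(v_l),\beta_0\rangle=\langle v_l,G(0)\rangle,\qquad l=1,\dots,s+1.
$$
*The vectors $G(0)-G(v_l)=Hv_l$ are independent and nondegenerate normal. Almost surely, the linear map that they define is injective on ${\rm span}(\beta_0,e_j:j\in J)$ for every $|J|\le s$. Hence $\beta_0$ is the only $s$-sparse solution of these equations. For fixed $s$, randomized procedures thus need at most $s+2$ evaluations, while deterministic ones need at least of order $\kappa^{1/3}/\log\kappa$.*

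This advantage is lost when the gradient may be nonlinear.

**Theorem 3.** *Let $s\ge2$ and $p\ge\kappa=L/\mu\ge1$. Consider a randomized procedure with $1\le T\le c\,T_{\rm grad}(s,\kappa)/\log(2\kappa)$ evaluations that retains at most $p/2$ covariates. There is a $\mu$-strongly convex $f$ on $\mathbb R^p$ with $L$-Lipschitz gradient such that, for $G=-\nabla f$,*
$$
P(\mathcal M_0\subset\widehat{\mathcal M})\le3/5.
$$
*The minimizer $\beta_0$ of $f$ is a unit vector with at most $s$ nonzero entries, all equal. The conclusion stands if each evaluation also reports the value of $f$.*

## 5 Discussion

A marginal signal is what allows screening with a single evaluation. Without one, and under (C1)–(C3), the worst-case cost for deterministic procedures is given by (1.1) up to logarithmic factors. It is governed by sparsity and conditioning, and by whether the equation is a gradient. Allowing a long list hardly reduces it.

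The scope of these results has limits. We count evaluations only, and make no claim about the running time or finite-sample performance of the procedure. The lower bounds are worst-case statements and do not cover methods that inspect individual records. The instances of Theorem 2(i) are GEEs. Those of Theorem 2(ii) are linear equations of instrumental variable type, and we have not shown that they, or the instances of Theorem 3, arise from (2.1) with a standard link.

Two questions remain open. One is to remove the logarithmic gaps. The other is the randomized complexity for equations that are not gradients, which our results place between $T_{\rm grad}$ and $T_{\rm gen}$ up to logarithmic factors.

## 6 Appendix

Below, $\|\cdot\|$ is the Euclidean or operator norm, and $C$ is an absolute constant that may change from line to line. We need three lemmas. The first is classical. The second adapts the Steiner point argument of Bubeck et al. (2020) and Martínez-Rubio and Guzmán (2026). The third uses a determinant potential, as in the construction of volumetric spanners (Hazan and Karnin, 2016).

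LEMMA 6.1. *(Krein, 1947; Davis et al., 1982) Let $\mathcal U$ be a subspace of $\mathbb R^d$. Let $S:\mathcal U\to\mathbb R^d$ be linear, with $\langle Sx,y\rangle=\langle x,Sy\rangle$ for $x,y\in\mathcal U$. Then $S$ extends to a symmetric operator on $\mathbb R^d$ with the same norm.*

LEMMA 6.2. *The centers in Section 2.2 can be chosen deterministically so that the rule halts after receiving at most*
$$
C\min\{(r/\delta)^2,\ (\rho/\delta)\log(2\rho/\delta)\}
$$
*vectors. When it halts, no $z\in\mathcal K$ satisfies*
$$
\langle g_t,z-z_t\rangle\ge\delta\|g_t\|_{(q)}\quad\text{for all }t.
\tag{6.1}
$$

*Proof.* Put $u_t={\rm dir}(g_t)$. We have $\|g_t-g_t^{[q]}\|_\infty\le\|g_t\|_{(q)}/\sqrt q$ and $\|x_t-z_t\|\le\rho/\sqrt q$. A point $z\in\mathcal K$ has $\|z-z_t\|_1\le2\rho$, so (6.1) implies
$$
\langle u_t,z-x_t\rangle\ge\delta-3\rho/\sqrt q\ge\delta/2.
$$
Such a point belongs to every $\mathcal K_t$, which proves the second assertion. For the first, suppose that $\mathcal K_{M+1}$ is nonempty. Then $\langle u_t,x_{t+1}-x_t\rangle\ge\delta/2$ for $t\le M$. We give two choices of center, and the rule uses the one with the smaller bound.

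First, let $x_t$ be the point of least norm in $\mathcal K_t$. Then $\|x_{t+1}\|^2\ge\|x_t\|^2+\|x_{t+1}-x_t\|^2$, so $M\le4r^2/\delta^2$.

Second, fix $M=\lceil C(\rho/\delta)\log(2\rho/\delta)\rceil$ and $d=qM$. Label the coordinates in the supports of $u_1,\dots,u_M$ by $1,2,\dots$ in order of first appearance. At most $d$ labels are used. Let $\mathcal K_t'\subset\mathbb R^d$ be defined by the same inequalities as $\mathcal K_t$, written in these labels. The two sets are empty or nonempty together, since unlabeled coordinates can be set to zero. Let $h_t(\xi)=\max_{z\in\mathcal K_t'}\langle\xi,z\rangle$, and take the Steiner point
$$
x_t=E\nabla h_t(\xi)=E\{\xi h_t(\xi)\},\qquad\xi\sim N(0,I_d).
$$
The two expressions agree by Gaussian integration by parts, and the first shows that $x_t\in\mathcal K_t'$. By sign symmetry, $x_t$ vanishes at the labels not used by $u_1,\dots,u_{t-1}$. It therefore defines a point of $\mathcal K_t$.

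The functions $h_t$ decrease in $t$, and $|h_t(\xi)|\le\rho\|\xi\|_\infty$. Hence
$$
\frac{M\delta}2\le E\sum_{t\le M}\langle u_t,\xi\rangle\{h_{t+1}(\xi)-h_t(\xi)\}
\le2\rho\,E\Big\{\max_{t\le M}|\langle u_t,\xi\rangle|\,\|\xi\|_\infty\Big\}
\le8\rho\log(2d).
$$
The last step uses the Cauchy–Schwarz inequality and the bound $E\max_{i\le d}Z_i^2\le4\log(2d)$ for standard normal $Z_i$, which follows from $Ee^{Z_i^2/4}=\sqrt2$. Since $q\le37\rho^2/\delta^2$, the display is false when the constant in $M$ is large. □

LEMMA 6.3. *Split $\{1,\dots,d\}$ into $I_1=\{1,\dots,K\}$ and its complement $I_2$, and put $\gamma^2=1/(4K)$. Let subspaces $\mathcal C_1\subset\mathcal C_2\subset\cdots$ of $\mathbb R^d$, of dimension at most $\ell$, be presented one at a time, possibly in response to earlier choices. One can choose coordinate sets $E_1\subset E_2\subset\cdots$ in turn so that*
$$
\|v_{E_t}\|\ge\gamma\|v\|\qquad(v\in\mathcal C_t).
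\tag{6.2}
$$
*Moreover, $|E_t\cap I_1|\le b$ and $|E_t\cap I_2|\le bd/K$, where $b=\ell\log_2(1+4K)$.*

*Proof.* Start from $E=\emptyset$. While the current subspace contains a unit vector $v$ with $\|v_E\|<\gamma$, add to $E$ a batch $J$. The batch consists of the largest coordinate of $|v|$ in $I_1\setminus E$ and the $\lceil|I_2|/K\rceil\le d/K$ largest in $I_2\setminus E$, or all that remain if there are fewer. Then $\|v_J\|^2\ge(1-\gamma^2)/K\ge3\gamma^2$.

Let $\Phi$ be the determinant of the form $Q(x)=\|x\|^2+\gamma^{-2}\|x_E\|^2$ on the current subspace, in an orthonormal basis. Always $1\le\Phi\le(1+4K)^\ell$. Enlarging the subspace does not decrease $\Phi$, because a Schur complement of a matrix $\succeq I$ is again $\succeq I$. A batch adds a nonnegative form whose value at $v$ is at least 3, while $Q(v)<2$. It therefore at least doubles $\Phi$, and there are at most $b$ batches. □

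**Proof of Theorem 1.** It suffices to show that a stage with $\|\bar\beta-\beta_0\|\le r$ and $\varepsilon/2\le r\le1$ halves the error bound, using at most $CT_{\rm gen}\log(2\kappa)$ or $CT_{\rm grad}\log(2\kappa)$ evaluations. Indeed, there are at most $\log_2(4/\varepsilon)$ stages, and the final error is below $\varepsilon/2$, which gives $\widehat{\mathcal M}=\mathcal M_0$.

Put $x^*=\beta_0-\bar\beta$. It is $2s$-sparse, so $x^*\in\mathcal K$. Let
$$
\mathcal K^+=\{x:\|x\|_1\le15\rho,\ \|x\|\le3r\}.
$$
Points of $\bar\beta+\mathcal K^+$ lie within distance 4 of $\beta_0$. By (C2) and $\varepsilon\le2r$,
$$
|\langle G(\beta_0),x-x^*\rangle|\le16\rho\|G(\beta_0)\|_\infty\le\Delta_0\qquad(x\in\mathcal K^+).
\tag{6.3}
$$
Note also that $\delta\|{\rm dir}(v)\|_1\le\delta\sqrt q\le7\rho$.

We show below that every recorded point $w$, obtained from a proposal $z$, lies in $\mathcal K^+$ and has the property
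$$
\langle g(w),z'-w\rangle\ge\Delta\ \Longrightarrow\ \langle g(w),z'-z\rangle\ge\delta\|g(w)\|_{(q)}.
\tag{6.4}
$$
Given this, Lemma 6.2 shows that $\min_i\langle g(w_i),z'-w_i\rangle<\Delta$ for all $z'\in\mathcal K$ when the rule halts. By the minimax theorem, the minimum of (2.3) is at most $\Delta$, so
$$
\sum_i\pi_i\langle g(w_i),x^*-w_i\rangle\le\Delta.
\tag{6.5}
$$
This also holds, with a single point, when the routine stops at $g(w)=0$. At the level $\Delta=\Delta_0$, (C3), (6.3) and (6.5) give
$$
\mu\|\bar w-x^*\|^2\le\sum_i\pi_i\,\mu\|w_i-x^*\|^2\le2\Delta_0=\mu r^2/16.
$$
Since $\beta_0$ is $s$-sparse, truncation to $s$ entries at most doubles the error. The new error is thus at most $r/2$. It remains to verify the claims about recorded points, to count evaluations, and to check that (C3) is applied only to sets of at most $N$ coordinates.

*General routine.* Here $\delta=r/(8\sqrt\kappa)$ and $q\le Cs\kappa$. Each use of (C3) involves at most $2s+3q\le N$ coordinates. Also $\|w\|_1\le8\rho$ and $\|w\|\le2r$. By (C3), $\|g(w)-g(z)\|_{(q)}\le L\delta$. With $u={\rm dir}(g(z))$, it follows that
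$$
\langle g(w),u\rangle\ge\|g(z)\|_{(q)}-L\delta\ge\|g(w)\|_{(q)}-2L\delta.
$$
As $w-z=\delta u$ and $2L\delta^2=\Delta$, this gives (6.4). By Lemma 6.2, the number of evaluations is at most
$$
C\min\{\kappa,\sqrt{s\kappa}\log(2s\kappa)\}\le CT_{\rm gen}(s,\kappa)\log(2\kappa).
$$

*Gradient routine.* Property (6.4) is immediate from (2.2). Put $\kappa'=Lr^2/\Delta\in[1,32\kappa]$ and $t=1/\alpha=T_{\rm grad}(s,\kappa')$. Then $\alpha\le1$ and $\delta^2=r^2t/\kappa'\le r^2$. If $y\in\mathcal K^+$, then
$$
\|w\|_1\le15\rho-7\alpha\rho,\qquad\|w\|\le3r-\alpha r.
$$
Hence $w$ and the updated $y$ remain in $\mathcal K^+$.

If $t=\sqrt{\kappa'}$, then $(r/\delta)^2=t$. Otherwise $t=(s\kappa')^{1/3}$ and $\rho/\delta=\sqrt2\,t$. In either case Lemma 6.2 allows at most $Ct\log(2\kappa)$ recorded points.

For the moment, abandon the stage if some run completes $\lfloor6t\rfloor+1$ descent steps. Each run then makes at most $Ct\log(2\kappa)$ evaluations. Each evaluation introduces at most $2q\le148s\kappa'/t$ coordinates, so the run introduces at most $Cs\kappa'\log(2\kappa)$. Both bounds grow geometrically over the levels. The stage therefore makes at most $CT_{\rm grad}(s,\kappa)\log(2\kappa)$ evaluations. The coordinates it uses, together with the supports of $\bar\beta$ and $\beta_0$, form a set $J$ with $|J|\le N$. By (C3) and (C4),
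$$
F(x)=f(\bar\beta+x)-f(\beta_0)
$$
is convex and $L$-smooth on the part of $\mathcal K^+$ supported on $J$. By (6.3), $F\ge-\Delta_0\ge-\Delta$ there.

We now show that the stage is never abandoned. Suppose that a run starts with $F(y)\le2\Delta$. In a descent step, (2.2) fails and $w-y=\alpha(z-w)$. Convexity gives
$$
F(w)\le F(y)-\alpha\langle g(w),z-w\rangle\le F(y)-\alpha\Delta+\alpha\delta\|g(w)\|_{(q)}.
$$
By smoothness, the updated point $y^+$ satisfies
$$
F(y^+)\le F(w)-\alpha\delta\|g(w)\|_{(q)}+L\alpha^2\delta^2/2\le F(y)-\alpha\Delta/2.
$$
There are thus at most $6/\alpha=6t$ descent steps, and the run finishes. By convexity and (6.5), its output $\bar w\in\mathcal K^+$ has $F(\bar w)\le\Delta$. This is the starting requirement at the next level. At the first level, $\Delta>Lr^2/2$ and $F(0)\le\Delta_0+Lr^2/2\le2\Delta$. Induction over the levels completes the proof. □

**Proof of Corollary 1.** Let $\epsilon_i=Y_i-a(X_i\beta_0)$ and $U_{jkl}=n^{-1}\sum_iX_{ikj}\epsilon_{il}$. Then $G_j(\beta_0)=\sum_{k,l}(\widehat R^{-1})_{kl}U_{jkl}$, and the summands of $U_{jkl}$ are independent with mean zero. Symmetrization and the maximal inequality for Rademacher sums give
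$$
E\max_{j,k,l}|U_{jkl}|\le\frac{2\sqrt{2\log(2pm^2)}}n\,E\max_{j,k,l}\Big(\sum_iX_{ikj}^2\epsilon_{il}^2\Big)^{1/2}
=O\Big(\sqrt{\log(2p)/n}\Big).
$$
By Markov's inequality, (C2) holds with probability tending to one. Now apply Theorem 1. □

**Proof of Theorem 2.** As in Nemirovski (1992), we answer the procedure first and afterwards exhibit an instance consistent with the answers. His construction rotates the solution away from the queries, which destroys sparsity. We instead confine the informative part of every answer to a small set of coordinates.

*Step 1: reduction to matrix–vector products.* Let $d=\lfloor p/2\rfloor$. Take $K=\lceil CT\log(2T)\rceil$, with $C$ so large that $4T\log_2(1+4K)\le K/20$. Define
$$
h=\min\{\lfloor s/4\rfloor,\lfloor K/2\rfloor\},\qquad
\theta^2=\frac h{2K},\qquad\gamma^2=\frac1{4K},\qquad a_0=\frac{\nu\theta^2}{128},
$$
where $\nu=\gamma^2/(4T)$ in case (i) and $\nu=\gamma^2/2$ in case (ii). Then $2/a_0$ equals $8192TK^2/h$ in case (i) and $4096K^2/h$ in case (ii). Since $h\ge\min\{s/7,K/3\}$, the assumed bounds on $T$ give $2/a_0\le\kappa$ when $c$ is small. In particular, $p\ge8192K$.

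Let $I_1,I_2$ be as in Lemma 6.3, and put $u=K^{-1/2}1_{I_1}\in\mathbb R^d$. We will construct a matrix $A$ and a unit vector $x^*$ with
$$
Ax^*=\theta u/16,\qquad\|I-A\|\le1,\qquad\|A\|\le1,\qquad\langle Ax,x\rangle\ge a_0\|x\|^2\quad(x\in\mathbb R^d).
\tag{6.6}
$$
Given these, set
$$
H=\begin{pmatrix}I&A-I\\A-I&I\end{pmatrix},\qquad
\beta_0=\frac1{\sqrt2}\begin{pmatrix}x^*\\x^*\end{pmatrix}.
$$
If $p$ is odd, append an inactive coordinate with diagonal entry one. The matrix $H$ has unit diagonal, and the displayed block is orthogonally similar to $A\oplus(2I-A)$. Hence $H$ has the required bounds, and it is symmetric if $A$ is. The vector $H\beta_0$ is fixed in advance by (6.6). An evaluation of $G$ can therefore be answered from two products with $A$, and we must answer at most $2T$ such requests.

*Step 2: the answers.* A request in the span of earlier ones is answered by linearity. Let $\mathcal V_t$ be the span of the first $t$ independent requests. We construct vectors $d_t$ and $f_t$ recursively. Choose a unit vector $d_t\in\mathcal V_t$ orthogonal to $f_1,\dots,f_{t-1}$, which is possible because $\dim\mathcal V_t=t$. Apply Lemma 6.3, with $\ell=4T$, to
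$$
\mathcal C_t=\mathcal V_t+{\rm span}(f_1,\dots,f_{t-1}).
$$
By (6.2), the linear functional $v_{E_t}\mapsto\gamma\langle d_t,v\rangle$, for $v\in\mathcal C_t$, is well defined and has norm at most one. So there is a vector $f_t$ supported on $E_t$ with
$$
\|f_t\|\le1,\qquad\langle f_t,v\rangle=\gamma\langle d_t,v\rangle\quad(v\in\mathcal C_t).
\tag{6.7}
$$
Taking $v=f_l$ for $l<t$ shows that the $f_t$ are mutually orthogonal.

Let $D$ and $F$ have columns $d_t$ and $f_t$, so that $\|F\|\le1$. Let $\Lambda$ be the lower triangular part of $D^\tau D$, including its unit diagonal. The choice of $d_t$ and (6.7) give
$$
F^\tau D=\gamma\Lambda,\qquad\Lambda+\Lambda^\tau=D^\tau D+I.
\tag{6.8}
$$
The first identity shows that $d_1,\dots,d_t$ is a basis of $\mathcal V_t$. The second gives $y^\tau\Lambda y\ge\|y\|^2/2$, and hence $\|\Lambda^{-1}\|\le2$, whatever the requests were. Define
$$
B=F\Lambda^{-\tau}\Lambda^{-1}F^\tau\ \text{ in case (i)},\qquad
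B=F\Lambda^{-1}F^\tau\ \text{ in case (ii)},
$$
where $\Lambda^{-\tau}=(\Lambda^{-1})^\tau$. Then $BD=\gamma F\Lambda^{-\tau}$ in case (i), and $BD=\gamma F$ in case (ii). Since $\Lambda^{-\tau}$ is upper triangular, $Bd_t$ depends only on the first $t$ pairs $(d_l,f_l)$. The action of the final matrix $B$ on $\mathcal V_t$ is thus known at time $t$. We answer a request $v$ by $A_0v$, where
$$
A_0=(uu^\tau+B)/16.
$$

Let $\mathcal V$ and $E$ be the final subspace and coordinate set, with $B=0$ and $E=\emptyset$ if $\mathcal V=\{0\}$. We claim that
$$
\langle Bv,v\rangle\ge\nu\|v\|^2+\|Bv\|^2/8\qquad(v\in\mathcal V).
\tag{6.9}
$$
Write $v=Dy$. In case (i), the claim follows from
$$
\langle Bv,v\rangle=\gamma^2\|y\|^2,\qquad\|Bv\|^2\le4\gamma^2\|y\|^2,\qquad\|v\|^2\le2T\|y\|^2.
$$
In case (ii), (6.8) gives $\langle Bv,v\rangle=\gamma^2y^\tau\Lambda y=\gamma^2(\|v\|^2+\|y\|^2)/2$, while $\|Bv\|^2\le\gamma^2\|y\|^2$. This proves (6.9).

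*Step 3: the root.* The procedure now outputs $\widehat{\mathcal M}$. By Lemma 6.3, $|E\cap I_1|\le K/20$ and $|E\cap I_2|\le d/20$. At most $0.45p\le0.9d+1$ indices $j$ have both $j$ and $d+j$ in $\widehat{\mathcal M}$. So at least $0.05d-K-1\ge h$ indices of $I_2\setminus E$ have a discarded copy. Choose $h$ of them, and any $h$ indices of $I_1\setminus E$. Let $x^*$ equal $(2h)^{-1/2}$ on these $2h$ indices and zero elsewhere.

Then $\beta_0$ has $4h\le s$ equal nonzero entries, of which at least $h$ are discarded. Moreover, $\langle u,x^*\rangle=\theta$ and $F^\tau x^*=0$. Thus $Bx^*=B^\tau x^*=0$ and $A_0x^*=\theta u/16$.

*Step 4: the matrix.* Let $\mathcal U=\mathcal V+{\rm span}(x^*)$. Take $x=v+\zeta x^*\in\mathcal U$ with $v\in\mathcal V$, and put $\sigma=\langle u,x\rangle$. Since $|\zeta|\theta\le|\sigma|+\|v\|$ and $\theta\le1$,
$$
\|x\|^2\le8\theta^{-2}(\sigma^2+\|v\|^2).
$$
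Also $\|16A_0x\|^2\le2\sigma^2+2\|Bv\|^2$. By (6.9) and $\nu\le1/2$,
$$
16\langle A_0x,x\rangle=\sigma^2+\langle Bv,v\rangle
\ge\nu(\sigma^2+\|v\|^2)+\frac{\sigma^2+\|Bv\|^2}8
\ge16a_0\|x\|^2+16\|A_0x\|^2.
$$
Consequently, the restriction $S$ of $2A_0-I$ to $\mathcal U$ has norm at most $\sqrt{1-4a_0}\le1-2a_0$.

Extend $S$ to $\mathbb R^d$ without increasing its norm. In case (i) use Lemma 6.1, and in case (ii) extend by zero on $\mathcal U^\perp$. The matrix $A=(I+S)/2$ satisfies (6.6) and agrees with $A_0$ on $\mathcal U$. On the resulting instance, the procedure receives exactly the answers given above, and so returns the same $\widehat{\mathcal M}$.

*The last assertion of Remark 4.* Apply case (i) with $\kappa/3$ in place of $\kappa$, decreasing $c$ if necessary. Let $\mathcal W$ be the span of $\beta_0$ and the evaluation points, and let $P$ be the orthogonal projection onto $H^{1/2}\mathcal W$. With $Z=(I-P)H^{1/2}$, we have
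$$
H=H^{1/2}PH^{1/2}+Z^\tau Z,\qquad Z\mathcal W=0.
$$
A matrix $\Psi$ with $n_1$ rows and independent normal entries of mean zero and variance $1/n_1$ preserves squared norms on a fixed subspace of dimension at most $N$, within factors $1/2$ and $3/2$, with probability at least $1-2e^{CN-n_1/C}$ (Baraniuk et al., 2008). By a union bound, some $\Psi$ with $n_1=O(N\log p)$ does so for all $Zx$ with $x$ $N$-sparse.

Replace $Z$ by $\Psi Z$. The action of $H$ on $\mathcal W$ is unchanged, so the answers are unchanged. The $N$-sparse eigenvalues now lie in $[3/\kappa,3]$, the diagonal lies in $[1/2,3/2]$, and the rank is at most $T+1+n_1=O(N\log p)$. □

**Proof of Theorem 3.** We smooth a maximum of affine functions, in the manner of Guzmán and Nemirovski (2015), but use random offsets and plant a sparse minimizer.

*Step 1: a random instance.* Put
$$
K=10^6T,\quad h=\min\{\lfloor s/2\rfloor,T\},\quad\pi=\frac{40h}K,\quad
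\omega=\frac{\sqrt{h/2}}K,\quad\theta=\frac\omega2,\quad\sigma=\frac\theta{\log(1/\pi)},\quad\eta=\frac\sigma K.
$$
Let $\xi_1,\dots,\xi_K$ be independent exponential variables with mean $\sigma$. Call $j\le K$ *free* if $\xi_j>\theta$, an event of probability $\pi\le1/4$. Define
$$
\varphi(x)=\max\Big\{\omega-K^{-1}\sum_{j\le K}x_j,\ \max_{j\le K,\ \xi_j\le\theta}(x_j-\xi_j)\Big\},
\qquad F_0(x)=\varphi(x)+\frac\omega{16}\|x\|^2.
$$
By Chebyshev's inequality, the event $\mathcal A$ that at least $h$ indices are free has probability at least $1-40/39^2>0.97$.

Let $S'$ be a uniformly random $h$-subset of $\{K+1,\dots,p\}$, independent of everything else. On $\mathcal A$, let $\beta_0$ equal $(2h)^{-1/2}$ on $S'$ and on the first $h$ free indices, and zero elsewhere. Set
$$
\psi(x)=\frac\omega{16}+\frac\omega{64}\|x-\beta_0\|^2,\qquad
f(\beta)=\min_x\Big[\max\{F_0(x),\psi(x)\}+\frac{\|x-\beta\|^2}{2\eta}\Big].
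$$
Since $\varphi(\beta_0)=0$, the function $\max(F_0,\psi)$ is minimized at $\beta_0$. It is $(\omega/32)$-strongly convex. Its Moreau envelope $f$ has the same minimizer and an $\eta^{-1}$-Lipschitz gradient, and is strongly convex with constant $(\omega/32)/(1+\eta\omega/32)\ge\omega/64$. The ratio of these constants satisfies
$$
\frac{64}{\omega\eta}=\frac{256K^3\log(1/\pi)}h\le C\max\{T^3/s,T^2\}\log(2T)\le\kappa
$$
when $c$ is small. This also gives $p\ge10K$. The fixed multiple $64\mu f/\omega$ belongs to the class in the theorem, and we suppress this factor.

Let $f_0$ be the Moreau envelope of $F_0$ alone, with the same $\eta$. It does not depend on $S'$. We run the procedure on $f_0$ and show that it usually receives the same answers as on $f$.

*Step 2: what an evaluation reveals.* For a query $\beta$, let $\hat x$ minimize $F_0(x)+\|x-\beta\|^2/(2\eta)$, and put $\tilde x=\beta/(1+\eta\omega/8)$. Then $\nabla f_0(\beta)=(\beta-\hat x)/\eta$. The vector $\tilde x-\hat x$ is a subgradient of $\varphi$ at $\hat x$ multiplied by a number in $(0,\eta]$. Every affine piece of $\varphi$ has a slope of $\ell_1$ norm one, so $\|\tilde x-\hat x\|_\infty\le\eta$.

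Hence each piece that is active at $\hat x$ has value at least $\varphi(\tilde x)-2\eta$ at $\tilde x$. Deleting the pieces below this level preserves the optimality condition at $\hat x$. The pieces at or above it therefore determine $f_0(\beta)$ and $\nabla f_0(\beta)$.

Accordingly, set
$$
c_j=\min\{\theta,\ \tilde x_j-\varphi(\tilde x)+2\eta\},\qquad j\le K.
$$
We disclose whether $\xi_j\le c_j$ and, if so, the value of $\xi_j$. This information determines the answer. Call $j$ *hit* once $\xi_j$ has been disclosed, and *cleared* once $c_j=\theta<\xi_j$ has occurred.

Fix the procedure's random seed. A given history of disclosures occurs exactly when the hit variables take their disclosed values and each other variable exceeds a bound determined by that history. Conditionally on the history, the variables not yet hit are thus independent. Each is a nonnegative lower bound plus an exponential variable with mean $\sigma$.

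Make each disclosure in two parts, first with the thresholds $\min\{\theta,\tilde x_j-\varphi(\tilde x)\}$ and then with $c_j$. The same conditional independence holds after either part. The first part can hit only an index that attains the maximum in $\varphi(\tilde x)$, so almost surely it hits at most one new index. The second raises each threshold by at most $2\eta$, and hits at most $2\eta K/\sigma=2$ new indices in expectation. The expected total number of hits is therefore at most $3T$.

An index that is finally neither hit nor cleared is free with conditional probability at least $\pi$. Thus
$$
\pi\ge P(j\text{ cleared})+\pi\{1-P(j\text{ cleared})-P(j\text{ hit})\}.
$$
Summing over $j$, the set $Q$ of cleared indices has $E|Q|\le3T\pi/(1-\pi)\le4\pi T$. By Markov's inequality,
$$
P(|Q|>h/128)\le20480\,T/K<0.021.
\tag{6.10}
$$

*Step 3: the planted minimizer is not seen.* Suppose that $\mathcal A$ holds and $|Q|\le h/128$, and consider any query. Every $j\le K$ outside $Q$ satisfies $\hat x_j\le\varphi(\hat x)+\theta$. If $j$ is not free, this follows from the definition of $\varphi$. If $j$ is free, it follows from $\tilde x_j<\varphi(\tilde x)-2\eta+\theta$ and $\|\tilde x-\hat x\|_\infty\le\eta$.

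Since $\sqrt{|Q|}/K\le\omega/8$, the first piece of $\varphi$ gives
$$
\varphi(\hat x)\ge\omega-\max\{\varphi(\hat x)+\theta,0\}-\omega\|\hat x\|/8.
$$
Whichever term attains the maximum, $\varphi(\hat x)\ge\omega/4-\omega\|\hat x\|/8$. As $\psi(x)\le\omega(3+\|x\|^2)/32$, we obtain
$$
F_0(\hat x)-\psi(\hat x)\ge\frac\omega{32}\big(5-4\|\hat x\|+\|\hat x\|^2\big)>0.
$$
Because $\max(F_0,\psi)\ge F_0$ everywhere, with equality at $\hat x$, the point $\hat x$ also attains the minimum defining $f(\beta)$. The values and gradients of $f$ and $f_0$ thus agree at every query, and the two runs return the same list.

The list from the run on $f_0$ is independent of $S'$ and has at most $p/2$ members. It contains $S'$ with probability at most $(p/2)/(p-K)\le5/9$. Together with (6.10), this gives
$$
P(\mathcal M_0\subset\widehat{\mathcal M}\mid\mathcal A)\le\frac{5/9+0.021}{0.97}<\frac35.
$$
Some fixed instance therefore has success probability below $3/5$. □
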